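# On the Hardness of Approximating Max k-Cut with a Growing Number of Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

A random coloring solves Max $k$-Cut with relative error $1/k$, and the algorithm of Frieze and Jerrum lowers this by about $2\ln k/k^2$. Asymptotically matching lower bounds are known for constant $k$. We treat the case where $k$ grows with the number $N$ of vertices.

Fix $\eta,\epsilon\in(0,1)$, and let $k=k(N)$ be efficiently computable and lie between a large constant and $2^{(\log N)^{1-\epsilon}}$. We show that no polynomial time algorithm attains relative error $1/k-k^{-2+\eta}$, unless NP has quasi-polynomial time algorithms. Under the Exponential Time Hypothesis the range extends to $k\le N^{c/\log\log N}$, where $c>0$ depends on $\eta$. Both results hold for simple unweighted $k$-colorable graphs, and the exponent 2 matches the algorithm.

## 1 Introduction

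Suppose that $N$ tasks must be placed in $k$ time slots, and that certain pairs of tasks incur a penalty if they share a slot. In a large system the number of slots usually grows with the number of tasks. We therefore regard it as a function $k=k(N)$ in the following problem.

> **Max $k$-Cut**
>
> **Input:** A graph on $N$ vertices with nonnegative edge weights.
>
> **Goal:** Color the vertices with $k$ colors so that the edges with differently colored endpoints have the largest possible total weight.

A random coloring has expected relative error at most $1/k$. We say that an algorithm has *advantage* $a$ if its relative error is at most $1/k-a$. The randomized algorithm of Frieze and Jerrum [FJ97] has advantage $(2-o(1))\ln k/k^2$, and runs in time polynomial in $N$ and $k$.

Kann, Khanna, Lagergren, and Panconesi [KKLP97] proved that relative error below $1/(34k)$ is NP-hard to achieve. Guruswami and Sinop [GS13] obtained roughly $1/(33k)$ on $k$-colorable graphs, and Austrin, O'Donnell, Tan, and Wright [AOTW14] roughly $1/(17k)$. Ni [Ni26] gives better constants for $k\le 20$.

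For constant $k$, much more is now known. Khot, Kindler, Mossel, and O'Donnell [KKMO07] bounded the advantage by $(2+o(1))\ln k/k^2$ under the Unique Games Conjecture, and Heilman [Hei26] found the exact threshold for $k=3$ under the same conjecture. Under the 2-to-1 Conjecture, the advantage is $O(\ln k/k^2)$ even on $k$-colorable graphs [GS13]. That is the result closest to ours. Proofs of both conjectures have appeared in recent preprints [OAI26a, OAI26b], and Fei, Minzer, and Wang [FMW26] have proved the 4-to-1 Conjecture with perfect completeness.

The reductions behind these sharp bounds replace each question of a game by a long code with $k^R$ points, where $R$ is the alphabet size. Their analyses need $R\ge k^{\Omega(1)}$, so even with ideal games they would stop at $k=(\log N)^{O(1)}$. For larger $k$, the only bounds we know of come from lifting an instance with a constant number of colors, as in [KKLP97]. Such a lifting excludes an advantage that is a constant multiple of $1/k$, while the algorithm achieves only about $1/k^2$.

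We close this gap up to a factor $k^{\eta}$, for an almost polynomial number of colors. For fixed $\eta,\epsilon\in(0,1)$ and efficiently computable $k(N)$ above a sufficiently large constant, we prove the following.

- If NP does not have quasi-polynomial time algorithms and $k\le 2^{(\log N)^{1-\epsilon}}$, then no polynomial time algorithm has advantage $k^{-2+\eta}$.
- Under the Exponential Time Hypothesis (ETH), the same holds for $k\le N^{c/\log\log N}$, where $c=c(\eta)>0$.
- If NP does not have quasi-polynomial time algorithms and $N^\epsilon\le k\le N^{1-\epsilon}$, then no polynomial time algorithm has advantage $2^{-(\log N)^{1-\epsilon}}/k$ on weighted graphs.

All three statements hold for $k$-colorable inputs, and the first two hold for simple unweighted graphs. Assuming only $\mathrm P\ne\mathrm{NP}$, the same reduction replaces $1/(34k)$ by $(1-\epsilon)/k$ on weighted graphs, for all sufficiently large $k\le N^{1-\epsilon}$. This last bound is what one would expect from lifting the results for constant $k$. We do not improve those results: for constant $k$ they are sharper than ours.

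The main idea is to replace the long code by a product of $t=\Theta(\log k)$ long codes of constant size, which we call layers. This product has only $k^{O(1)}$ points. A color consists of one digit from each layer. If edges forced all digits to differ, a dishonest coloring could gain a great deal by exploiting a single layer. We instead force the digits to differ in a random set of layers of *odd* size, and correlate the other layers positively. The edge distribution is then a positive semidefinite form minus a $t$-th tensor power. Only the part of a coloring that depends on every layer can gain anything, and we show that this part either gains very little or yields a good strategy for a repeated game.

Several ingredients are borrowed. Tests in which two blocks of a long code use disjoint colors come from Dinur, Mossel, and Regev [DMR09]; see also [GS13, GS20]. Multiplying biases by taking a parity is a familiar device, used for PCPs by Chan [Cha16]. Our moment estimate is a variant of the global hypercontractive inequalities of [KLLM19, KLM23]. The row cliques of Section 3 adapt those of [KKLP97], and the removal of weights is in the spirit of [CST01]. We prove the versions we need. Apart from textbook facts, the hardness proofs use only the two theorems quoted in Section 2.

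Section 2 fixes the terminology. Section 3 derives the results on Max $k$-Cut from a hardness theorem about the edge density of vertex sets. Section 4 proves that theorem.

## 2 Definitions

We write $\log$ for $\log_2$. Graphs have no loops, and their weights are nonnegative rationals with positive sum. The *relative error* of a solution is $(\mathit{opt}-\mathit{value})/\mathit{opt}$. On a $k$-colorable graph this is the fraction of the weight that lies on monochromatic edges. For any graph $G$, let $\mathrm{mono}_k(G)$ be the minimum of that fraction over all $k$-colorings. ETH implies that 3SAT with $v$ variables cannot be solved in time $2^{o(v)}$.

A *random edge* $(X,Y)$ of $G$ is chosen with probability proportional to its weight and oriented at random.

**Definition 1 (Spread Graphs)** *A graph $G$ is $(\alpha,\xi)$-spread if every $f\colon V(G)\to\{0,1\}$ satisfies*
$$\mathbb E[f(X)f(Y)]\ \ge\ (1-\alpha)\big(\mathbb E f(X)\big)^2-\xi .$$

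A *projection game* $\Gamma$ is a nonempty multiset of constraints $e=(u,v,\pi_e)$ with $\pi_e\colon[R]\to[L]$. A constraint is chosen uniformly. The first prover sees $u$ and answers $b\in[L]$, the second sees $v$ and answers $a\in[R]$, and they win if $\pi_e(a)=b$. The best winning probability is $\mathrm{val}(\Gamma)$. In $\Gamma^{\otimes s}$ the provers receive the questions of $s$ independent constraints and must satisfy them all. We call $\Gamma$ *4-to-1* if every $b$ has at most four preimages under every $\pi_e$.

**Fact 1** ([FMW26, Theorem 1.6]) *For every $\delta>0$ there is a polynomial time reduction from 3SAT to 4-to-1 games, with $R$ and $L$ bounded by a constant depending on $\delta$. It maps satisfiable formulas to games of value 1, and unsatisfiable formulas to games of value at most $\delta$.*

The 2-to-1 theorem of [OAI26b] would serve equally well.

**Fact 2** ([DS14, Corollary 1.3]) *If a projection game has $\mathrm{val}(\Gamma)\le\delta$, then $\mathrm{val}(\Gamma^{\otimes s})\le(4\delta)^{s/4}$.*

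Norms and inner products of functions on a finite set $\Omega$ refer to the uniform probability measure. A *kernel* $K\colon\Omega^2\to\mathbb R$ acts by $(Kg)(x)=\mathbb E_yK(x,y)g(y)$. It is a *Markov kernel* if it is symmetric and nonnegative and $K1=1$. It is then the density of a random pair with uniform marginals. The all-ones kernel is denoted by $J$, and $\preceq$ is the positive semidefinite order.

We use the Efron–Stein decomposition [O'D14, Section 8.3]. For $U\subseteq\mathcal X$, let $\mathcal E_U$ consist of the functions on $\Omega^{\mathcal X}$ that depend only on the coordinates in $U$ and average to zero over each of them. These spaces are orthogonal, and every $g$ is uniquely a sum $\sum_U g_U$ with $g_U\in\mathcal E_U$. For an operator $D$ on functions on $\Omega$, the operator $D^{\otimes U}$ applies $D$ in each coordinate of $U$.

## 3 Hardness of Approximating Max k-Cut with Many Colors

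For every $\eta\in(0,1)$ we give constants $C,\ell_0$ and a deterministic reduction. Its input is a 3SAT formula of length $n\ge2$ and integers $k\ge\ell\ge\ell_0$. Its output is a weighted graph $H$ and a simple unweighted graph $H'$, with these properties:

- The running time and $|V(H')|$ are at most $(k\,n^{\log\ell})^C$, and $|V(H)|\le k\,n^{C\log\ell}$.
- If the formula is satisfiable, both graphs are $k$-colorable.
- If it is not, both $\mathrm{mono}_k(H)$ and $\mathrm{mono}_k(H')$ exceed $(1-\ell^{-1+\eta})/k$.

These properties yield our main theorem.

**Theorem 1** *For all $\eta,\epsilon\in(0,1)$ there are $\ell_0$ and $c>0$ such that the following holds. Let $k=k(N)$ and $\ell=\ell(N)$ be integers computable in time $N^{O(1)}$, with $\ell_0\le\ell\le k\le N^{1-\epsilon}$ for large $N$. Suppose that a polynomial time algorithm solves Max $k$-Cut on weighted $k$-colorable $N$-vertex graphs with relative error at most*
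$$\frac1k\left(1-\ell^{-1+\eta}\right).$$

*(a) If $\ell$ is bounded, then $\mathrm P=\mathrm{NP}$.*

*(b) If $\ell\le2^{(\log N)^{1-\epsilon}}$ for large $N$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.*

*(c) If $\ell\le N^{c/\log\log N}$ for large $N$, then ETH is false.*

*If $k\le N^c$ for large $N$, it suffices that the algorithm works on simple unweighted $k$-colorable graphs.*

**Proof of Theorem 1** Put $c=\epsilon/(8C)$. Given a formula of large length $n$, we choose $N$ so that
$$C\log n\cdot\log\ell(N)\le(\epsilon/2)\log N. \tag{1}$$
In case (a), take $N=n^a$ for a large integer constant $a$. In case (b), take $\log N=\lceil\log n\rceil^a$ with $a=\lceil2/\epsilon\rceil$. Then $(\log N)^\epsilon\ge(\log n)^2$, which gives (1). In case (c), take $\log N=\lceil n^{1/4}\rceil$. Then $\log n\le4\log\log N$, and (1) follows from the choice of $c$.

Run the reduction with $k(N)$ and $\ell(N)$. By (1), it takes time $N^{O(1)}$, and $H$ has at most $N$ vertices. So does $H'$ if $k\le N^c$. Add isolated vertices until there are exactly $N$, and run the algorithm for its allotted time. It returns a coloring with monochromatic fraction at most $(1-\ell^{-1+\eta})/k$ if and only if the formula is satisfiable.

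We have decided 3SAT in time $N^{O(1)}$, which proves (a) and (b). A formula with $v$ variables and no repeated clauses has length $O(v^3\log v)$, so in case (c) the time is $2^{o(v)}$. □

The first two results listed in the introduction are the case $\ell=k$. For the third, apply (b) with $\eta=1/2$, with a positive rational $\epsilon'<\epsilon$ in place of $\epsilon$, and with $\log\ell=\lfloor\lfloor\log N\rfloor^{1-\epsilon'}\rfloor$. The bound under $\mathrm P\ne\mathrm{NP}$ is (a) with a large constant $\ell$. The proof also excludes randomized algorithms under the randomized forms of the assumptions.

**Remark 1** *An advantage bound of $k^{-2+\eta}$ requires some restriction on $k$. If $k$ divides $N$, a random partition into equal parts has advantage $(k-1)/(k(N-1))\ge1/(2N)$. So the exponent 2 cannot persist much beyond $k=\sqrt N$. We do not know whether it holds when $k$ is a small fixed power of $N$.*

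We now build the reduction. Its first step is the following theorem, which is proved in Section 4.

**Theorem 2** *Fix $\eta\in(0,1)$ and an integer $\kappa\ge1$. There is a deterministic reduction that takes a 3SAT formula of length $n\ge2$ and an integer $\ell\ge\ell_0(\eta,\kappa)$, and in time $n^{O(\log\ell)}$ outputs a weighted graph $G$. If the formula is satisfiable, $G$ is $\ell$-colorable. Otherwise $G$ is $(\ell^{-1+\eta},\ell^{-\kappa})$-spread. The implied constant depends only on $\eta$ and $\kappa$.*

The second step passes from $\ell$ colors to $k$ colors.

**Lemma 1** *Given $G$ and $k\ge\ell\ge2$, one can construct, in time polynomial in $k$ and the size of $G$, a weighted graph $H$ with at most $k|V(G)|$ vertices and the following properties. If $G$ is $\ell$-colorable, then $H$ is $k$-colorable. If $G$ is $(\alpha,\ell^{-3})$-spread with $0\le\alpha\le1$, then $\mathrm{mono}_k(H)\ge(1-\alpha-5/\ell)/k$.*

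**Proof of Lemma 1** Let $h=\lfloor k/\ell\rfloor$ and $\theta=h/k$, so that $1/(2\ell)\le\theta\le1/\ell$. The vertex set of $H$ is $V(G)\times[h]$, and $\{x\}\times[h]$ is the *row* of $x$. We put symmetric weights on ordered pairs:

- The pair $((x,j),(y,j'))$ with $x\ne y$ has weight $\Pr[(X,Y)=(x,y)]/h^2$.
- The pair $((x,j),(x,j'))$ with $j\ne j'$ has weight $\theta\Pr[X=x]/h^2$.

The total weight is at most $1+1/\ell$. If $\chi$ is a proper $\ell$-coloring of $G$, then $(x,j)\mapsto(\chi(x),j)$ properly colors $H$ with at most $\ell h\le k$ colors.

Now let $G$ be spread, and fix a $k$-coloring of $H$. Let $n_\gamma(x)$ count the vertices of color $\gamma$ in the row of $x$. The monochromatic weight is $h^{-2}\sum_\gamma w_\gamma$, where
$$w_\gamma=\mathbb E[n_\gamma(X)n_\gamma(Y)]+\theta\,\mathbb E[n_\gamma(X)(n_\gamma(X)-1)].$$
Put $f_\gamma=\min(n_\gamma,1)$ and $\mu_\gamma=\mathbb Ef_\gamma(X)$. The first term of $w_\gamma$ is at least
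$$(1-\alpha)\mu_\gamma^2-\ell^{-3}\ \ge\ (1-\alpha)(2\theta\mu_\gamma-\theta^2)-\ell^{-3}.$$
Since $n_\gamma$ is a nonnegative integer, $n_\gamma(n_\gamma-1)\ge2(n_\gamma-f_\gamma)\ge0$. Hence
$$w_\gamma\ge(1-\alpha)\big(2\theta\,\mathbb En_\gamma(X)-\theta^2\big)-\ell^{-3}.$$
As $\sum_\gamma n_\gamma=h$, the monochromatic weight is at least
$$\frac{(1-\alpha)(2\theta h-k\theta^2)-k\ell^{-3}}{h^2}=\frac{1-\alpha-\ell^{-3}\theta^{-2}}k\ \ge\ \frac{1-\alpha-4/\ell}k .$$
Dividing by the total weight gives the claim. □

The third step removes the weights. Our gap is not constant, so we keep track of the loss.

**Lemma 2** *Given a weighted graph $H$ and $k\ge2$, one can construct, in time polynomial in $k$ and the size of $H$, a simple unweighted graph $H'$ with $\mathrm{mono}_k(H')\ge\mathrm{mono}_k(H)-2/k^2$. If $H$ is $k$-colorable, so is $H'$.*

**Proof of Lemma 2** Scale the edge weights $w_{xy}$ to have sum 1. Choose a prime $p$ between $|V(H)|^2k^4$ and twice that number, and put $w'_{xy}=\lfloor p\,w_{xy}\rfloor$. The new weights have positive sum at most $p$. Under them, every $k$-coloring has monochromatic fraction at least $\mathrm{mono}_k(H)-|V(H)|^2/p\ge\mathrm{mono}_k(H)-k^{-4}$.

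The graph $H'$ has vertex set $V(H)\times\mathbb F_p^2$. For every edge $xy$ and every $r\in\{0,\dots,w'_{xy}-1\}$, join $(x,a,b)$ to $(y,a',b')$ whenever $b+b'+aa'=r$ in $\mathbb F_p$. This gives $w'_{xy}$ edge-disjoint $p$-regular bipartite graphs, each with $p^3$ edges. A proper coloring of $H$ lifts to $H'$.

Let $B$ be the $p^2\times p^2$ matrix of one of these bipartite graphs. Two distinct vertices on the same side have one common neighbor if their $a$-coordinates differ, and none otherwise. So $BB^{\mathsf T}$ equals $pI$, plus the all-ones matrix, minus a block diagonal matrix with all-ones blocks. Hence $B$ has norm at most $\sqrt p$ on vectors of sum zero. It follows that sets of densities $\rho,\rho'$ on the two sides span at least $p^3(\rho\rho'-\sqrt{\rho\rho'/p})$ edges.

Fix a $k$-coloring of $H'$, and let $\rho_\gamma(x)$ be the density of color $\gamma$ in $\{x\}\times\mathbb F_p^2$. By Cauchy–Schwarz, $\sum_\gamma\sqrt{\rho_\gamma(x)\rho_\gamma(y)}\le1$. So each bipartite graph above $xy$ has monochromatic fraction at least $\sum_\gamma\rho_\gamma(x)\rho_\gamma(y)-p^{-1/2}$. The sum is the probability that $xy$ is monochromatic when the vertices of $H$ are colored independently according to $\rho$. Averaging with the weights $w'$ gives at least $\mathrm{mono}_k(H)-k^{-4}-k^{-2}$. □

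To assemble the reduction, apply Theorem 2 with $\eta/2$ and $\kappa=3$, followed by Lemmas 1 and 2. The size bounds and the satisfiable case are immediate. If the formula is unsatisfiable, both graphs have
$$\mathrm{mono}_k\ \ge\ \frac{1-\ell^{-1+\eta/2}-7/\ell}{k}\ >\ \frac{1-\ell^{-1+\eta}}k$$
once $\ell_0$ is large enough.

## 4 Hardness of Distinguishing Colorable Graphs from Spread Graphs

It remains to prove Theorem 2. We start with two kernels on $\Omega=[q]^4$. The first keeps colors apart. The second dominates the first in the semidefinite order, yet stays close to $J$.

**Lemma 3** *There are absolute constants $c_0\ge1$ and $q_0$ such that, for $q\ge q_0$, there are rational Markov kernels $K_-$ and $K_+=J+D$ on $\Omega$ with the following properties:*

*(i) $K_-(x,y)=0$ whenever some entry of $x$ equals some entry of $y$.*

*(ii) $-D\preceq K_--J\preceq D$. In particular, $D\succeq0$.*

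*(iii) $D$ has operator norm at most $c_0/q$, and $D(x,x)\le c_0$ for all $x$.*

**Proof of Lemma 3** Let $q\ge8$, write $\{x\}$ for the set of entries of $x$, and put $(q)_a=q(q-1)\cdots(q-a+1)$. For $a=|\{x\}|$ and $b=|\{y\}|$, define
$$w(x,y)=\frac{(q)_a(q)_b}{(q)_{a+b}}=\frac{(q)_b}{(q-a)_b},$$
$$K_-(x,y)=w(x,y)\,\mathbf 1\big[\{x\}\cap\{y\}=\emptyset\big],\qquad F(x,y)=w(x,y)\,2^{|\{x\}\cap\{y\}|}.$$
Fix $x$ and a pattern of equalities among the entries of $y$, with $b$ classes. There are $(q)_b$ tuples with this pattern, and $(q-a)_b$ of them avoid $\{x\}$. So $K_-(x,\cdot)$ has average 1 on each pattern. Thus $K_-$ is a Markov kernel satisfying (i).

The kernel $w$ is positive semidefinite, because
$$w(x,y)=\frac1{q!}\int_0^\infty\big((q)_a\,\sigma^{-a}\big)\big((q)_b\,\sigma^{-b}\big)\,\sigma^qe^{-\sigma}\,d\sigma .$$
Therefore so are the two kernels
$$(F\pm K_-)(x,y)=\sum_{Z\subseteq[q]}\big(1\pm(-1)^{|Z|}\big)\,\mathbf 1[Z\subseteq\{x\}]\;w(x,y)\;\mathbf 1[Z\subseteq\{y\}].$$
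Let $\Pi$ be the orthogonal projection onto functions of mean zero, and put $D=\Pi F\Pi$. Since $\Pi K_-\Pi=K_--J$, property (ii) follows.

We have $1\le w\le1+O(1/q)$, and a random $y$ shares an entry with a given $x$ with probability at most $16/q$. So $F_0=F-J$ is nonnegative and bounded by an absolute constant, and its row averages $r(x)$ are $O(1/q)$. A symmetric nonnegative kernel has norm at most its largest row average. Hence $D=\Pi F_0\Pi$ has norm $O(1/q)$. Finally,
$$D(x,y)=F_0(x,y)-r(x)-r(y)+\mathbb E\,r .$$
This gives $D(x,x)=O(1)$, and $D(x,y)\ge-1$ for large $q$. As $D1=0$, the kernel $J+D$ is Markov. □

We choose three constants, in the following order. They depend only on $\eta$ and $\kappa$.

1. Let $m\ge6$ be an even integer with $(2\kappa+7)/m\le\eta/2$.
2. Let $q\ge q_0$ be so large that $\lambda=m^22^mc_0^{m/2}/q$ satisfies $\lambda\le\min(1/4,\,q^{-1+1/m})$. Note that $\lambda\ge c_0/q\ge1/q$.
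3. Let $\delta\in(0,1/4)$ satisfy $2q\,(4\delta)^{1/(4m)}\le q^{-\kappa-1}$.

Given $\ell$, put
$$t=\lfloor\log_q\ell\rfloor,\qquad Q=q^t,\qquad s=\lceil t/m\rceil .$$
Then $\ell/q<Q\le\ell$. We take $\ell_0\ge q^m$, so that $t\ge m$ and $s\le2t/m$.

We call the elements of $[t]\times[L]$ *blocks*, and the set $\{i\}\times[L]$ the $i$-th *layer*. On $\Omega^{[t]\times[L]}$ define the Markov kernel
$$A=2^{1-t}\sum_{\substack{\sigma\in\{+,-\}^t\\ \text{odd number of minus signs}}}K_{\sigma_1}^{\otimes L}\otimes\cdots\otimes K_{\sigma_t}^{\otimes L},$$
where the $i$-th factor acts on the $i$-th layer.

Let $\Gamma$ be the game that Fact 1 produces from the formula. For each constraint $e$ of $\Gamma$, fix a map $j_e\colon[R]\to[4]$ that is injective on every fiber of $\pi_e$. Given a tuple of constraints $\mathbf e=(e_1,\dots,e_t)$ and a point $z\in\Omega^{[t]\times[L]}$, define $z^{\mathbf e}\in[q]^{[t]\times[R]}$ by
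$$z^{\mathbf e}_{i,a}=\text{entry number }j_{e_i}(a)\text{ of }z_{i,\pi_{e_i}(a)} .$$
Distinct pairs $(i,a)$ read distinct entries. So $z^{\mathbf e}$ is uniform when $z$ is.

The vertices of $G$ are the pairs $(\mathbf v,x)$, where $\mathbf v$ is a $t$-tuple of questions to the second prover and $x\in[q]^{[t]\times[R]}$. The weights are the probabilities in the following experiment.

- Choose $t$ independent uniform constraints $\mathbf e$. Let $\mathbf u$ and $\mathbf v$ be their tuples of questions.
- Choose $\mathbf e'$ independently from the same distribution conditioned on $\mathbf u$. Let $\mathbf v'$ be its tuple of questions to the second prover.
- Independently choose $(z,z')$ with density $A$. Output $X=(\mathbf v,z^{\mathbf e})$ and $Y=(\mathbf v',z'^{\,\mathbf e'})$.

The distribution of $(X,Y)$ is symmetric. Since $q,R,L$ are bounded and $\Gamma$ has polynomial size, it can be listed in time $n^{O(t)}$. We allow $X=Y$ for now, and deal with loops at the end.

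**Lemma 4** *If $\mathrm{val}(\Gamma)=1$, there is a coloring with $Q$ colors under which $X$ and $Y$ always have different colors.*

**Proof of Lemma 4** Let $a(v)$ and $b(u)$ be answers that satisfy every constraint. Give $(\mathbf v,x)$ the color $(x_{i,a(v_i)})_{i\in[t]}$. The $i$-th digits of the colors of $X$ and $Y$ are entries of $z_{i,b(u_i)}$ and $z'_{i,b(u_i)}$, respectively. Every term of $A$ uses $K_-$ in some layer $i$. In that layer the digits differ, by Lemma 3(i). □

For the soundness analysis, call a set $U$ of blocks *full* if it meets every layer. For $g\colon\Omega^{[t]\times[L]}\to\mathbb R$, put
$$W(g)=\sum_{U\text{ full}}\langle g_U,D^{\otimes U}g_U\rangle .$$

**Lemma 5 (Parity Lemma)** *Every $g$ satisfies $\langle g,Ag\rangle\ge(\mathbb Eg)^2-W(g)$.*

**Proof of Lemma 5** Let $P=\frac12(K_+^{\otimes L}+K_-^{\otimes L})$ and $M=\frac12(K_+^{\otimes L}-K_-^{\otimes L})$. Expanding the tensor powers shows that
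$$A=P^{\otimes t}-M^{\otimes t}.$$
For $U\subseteq[L]$, the operators $K_+^{\otimes L}$ and $K_-^{\otimes L}$ preserve $\mathcal E_U$. They act on it as $D^{\otimes U}$ and $(K_--J)^{\otimes U}$.

Inequalities of the form $-S\preceq T\preceq S$ are preserved by tensor products, since
$$S_1\otimes S_2\pm T_1\otimes T_2=\tfrac12\big[(S_1+T_1)\otimes(S_2\pm T_2)+(S_1-T_1)\otimes(S_2\mp T_2)\big].$$
So Lemma 3(ii) gives $P\succeq0$ and $0\preceq M\preceq D^{\otimes U}$ on $\mathcal E_U$. On the constants, $P$ is the identity and $M$ is zero.

For $U\subseteq[t]\times[L]$, the space $\mathcal E_U$ is the tensor product of the corresponding spaces of the layers. Thus $P^{\otimes t}$ is positive semidefinite and fixes the constants, which gives $\langle g,P^{\otimes t}g\rangle\ge(\mathbb Eg)^2$. The operator $M^{\otimes t}$ preserves each $\mathcal E_U$. It vanishes there unless $U$ is full, and in that case it is at most $D^{\otimes U}$. □

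To bound $W(g)$ we need a moment inequality. Let $\Delta=D^{1/2}$. The induction requires vector-valued functions. We write $|\cdot|$ for the Euclidean norm, and $\|h\|^2=\mathbb E|h|^2$.

**Lemma 6** *Let $\mathcal X$ be a finite set and $\mathcal H$ a Euclidean space. For each $U\subseteq\mathcal X$ let $h_U\colon\Omega^U\to\mathcal H$, and put $p=\sum_U\Delta^{\otimes U}h_U$. Then*
$$\mathbb E|p|^m\le\sum_{S\subseteq\mathcal X}\lambda^{|S|}I_S^{m/2},\qquad\text{where }\ I_S=\sum_{U\supseteq S}\lambda^{|U\setminus S|}\|h_U\|^2 .$$

**Proof of Lemma 6** We first treat one coordinate. Let $a\in\mathcal H$, let $h\colon\Omega\to\mathcal H$, and put $Z=\Delta h$. Since $\Delta$ is symmetric and $\Delta1=0$, we have $\mathbb EZ=0$. Lemma 3(iii) and Cauchy–Schwarz give
$$\mathbb E|Z|^2\le\frac{c_0}q\|h\|^2,\qquad |Z(x)|^2\le\mathbb E_y[\Delta(x,y)^2]\,\|h\|^2=D(x,x)\|h\|^2\le c_0\|h\|^2 .$$
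The Hessian of $|y|^m$ has norm $m(m-1)|y|^{m-2}$. By Taylor's theorem,
$$|a+Z|^m\le|a|^m+m|a|^{m-2}\langle a,Z\rangle+m^2(|a|+|Z|)^{m-2}|Z|^2 .$$
Here $(|a|+|Z|)^{m-2}\le2^mc_0^{m/2-1}(|a|^{m-2}+\|h\|^{m-2})$. Taking expectations, we get
$$\mathbb E|a+\Delta h|^m\le|a|^m+\lambda|a|^{m-2}\|h\|^2+\lambda\|h\|^m\le\big(|a|^2+\lambda\|h\|^2\big)^{m/2}+\lambda\|h\|^m. \tag{2}$$

Now use induction on $|\mathcal X|$, for all $\mathcal H$ at once. The case $\mathcal X=\emptyset$ is an equality. Otherwise pick $j\in\mathcal X$, and let $\mathcal H'$ be the Euclidean space of functions $\Omega\to\mathcal H$. For $U\not\ni j$, view $h_{U\cup\{j\}}$ as a function $\Omega^U\to\mathcal H'$. Define two functions of the coordinates other than $j$:
$$a=\sum_{U\not\ni j}\Delta^{\otimes U}h_U,\qquad h=\sum_{U\not\ni j}\Delta^{\otimes U}h_{U\cup\{j\}} .$$
Then $p=a+\Delta h$, with $\Delta$ acting in coordinate $j$. By (2),
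$$\mathbb E|p|^m\le\mathbb E\big|(a,\sqrt\lambda\,h)\big|^m_{\mathcal H\oplus\mathcal H'}+\lambda\,\mathbb E|h|^m_{\mathcal H'} .$$
The induction hypothesis bounds the first term by $\sum_{S\not\ni j}\lambda^{|S|}I_S^{m/2}$, and the second by $\sum_{S\not\ni j}\lambda^{|S|+1}I_{S\cup\{j\}}^{m/2}$. These add up to the claimed bound. □

A *partial answer* is a set $B$ of $s$ blocks that lie in $s$ different layers. Define
$$\mathrm{Inf}_B(g)=\sum_{U\supseteq B}\lambda^{|U|}\|g_U\|^2,\qquad\tau(g)=\max_B\mathrm{Inf}_B(g),$$
where the maximum is over partial answers.

**Lemma 7** *If $g$ takes values in $[0,1]$ and has mean $\nu$, then*
$$W(g)\le Q^{-1+5/m}\,\nu^{2-2/m}+Q\,\tau(g).$$

**Proof of Lemma 7** Write $W=W(g)$ and $\tau=\tau(g)$. If $\tau\ge\lambda^{t-s}W$, then $W\le\lambda^{-t}\tau\le Q\tau$ and we are done. So assume $\tau<\lambda^{t-s}W$.

Apply Lemma 6 with $h_U=\Delta^{\otimes U}g_U$ for full $U$, and $h_U=0$ otherwise. Then $p=\sum_{U\text{ full}}D^{\otimes U}g_U$, and
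$$\langle g,p\rangle=\sum_U\|h_U\|^2=W,\qquad\|h_U\|^2\le\lambda^{|U|}\|g_U\|^2 .$$

We claim that $I_S\le\lambda^{t-s}W$ for every $S$. If $S$ meets fewer than $s$ layers, then every full $U$ has $|U\setminus S|\ge t-s$, and the claim follows. Otherwise $S$ contains a partial answer $B$, and $I_S\le\sum_{U\supseteq B}\|h_U\|^2\le\tau<\lambda^{t-s}W$.

We also have $\sum_S\lambda^{|S|}I_S=\sum_U(2\lambda)^{|U|}\|h_U\|^2\le W$. Lemma 6 therefore gives
$$\mathbb E|p|^m\le(\lambda^{t-s}W)^{m/2-1}\,W .$$
By Hölder's inequality and $0\le g\le1$,
$$W=\langle g,p\rangle\le\nu^{1-1/m}(\mathbb E|p|^m)^{1/m}\le\nu^{1-1/m}\lambda^{(t-s)(1/2-1/m)}W^{1/2}.$$
Hence $W\le\nu^{2-2/m}\lambda^{(t-s)(1-2/m)}$. Since $s\le2t/m$ and $\lambda\le q^{-1+1/m}$, the last factor is at most $Q^{-(1-1/m)(1-2/m)^2}\le Q^{-1+5/m}$. □

Now fix $f\colon V(G)\to\{0,1\}$. For a tuple $\mathbf e$ with questions $\mathbf u$ and $\mathbf v$, put
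$$f^{\mathbf e}(z)=f(\mathbf v,z^{\mathbf e}),\qquad g_{\mathbf u}=\mathbb E[f^{\mathbf e}\mid\mathbf u],\qquad\nu_{\mathbf u}=\mathbb E_z\,g_{\mathbf u}(z).$$
Given $\mathbf u$, the tuples $\mathbf e$ and $\mathbf e'$ are independent and identically distributed. So
$$\mathbb E[f(X)f(Y)]=\mathbb E_{\mathbf u}\langle g_{\mathbf u},Ag_{\mathbf u}\rangle,\qquad\mathbb Ef(X)=\mathbb E_{\mathbf u}\nu_{\mathbf u}. \tag{3}$$

**Lemma 8** $\ \mathbb E_{\mathbf u}\,\tau(g_{\mathbf u})\le2^t\,\mathrm{val}(\Gamma^{\otimes s})$.

**Proof of Lemma 8** Fix $T\subseteq[t]$ with $|T|=s$. Among the partial answers $\{(i,b_i):i\in T\}$, let $B(\mathbf u)$ be one that maximizes $\mathrm{Inf}_B(g_{\mathbf u})$. There are at most $2^t$ sets $T$, so it suffices to show that
$$\mathbb E_{\mathbf u}\mathrm{Inf}_{B(\mathbf u)}(g_{\mathbf u})\le\mathrm{val}(\Gamma^{\otimes s}). \tag{4}$$

Consider provers who receive all of $\mathbf u$ and all of $\mathbf v$, respectively, but need only satisfy $e_i$ for $i\in T$. The first answers according to $B(\mathbf u)$. The second takes the Efron–Stein decomposition $f(\mathbf v,\cdot)=\sum_Zf_{\mathbf v,Z}$ over sets $Z\subseteq[t]\times[R]$, and picks $Z$ with probability $\|f_{\mathbf v,Z}\|^2$. These numbers sum to at most 1. Independently for each $i\in T$, this prover answers with a uniform $a$ such that $(i,a)\in Z$. Any answer left undefined is arbitrary.

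Write $\pi_{\mathbf e}(Z)=\{(i,\pi_{e_i}(a)):(i,a)\in Z\}$, and suppose that $U=\pi_{\mathbf e}(Z)$ contains $B(\mathbf u)$. For $i\in T$, let $d_i\ge1$ be the number of blocks of $U$ in layer $i$. The second prover chooses among at most $4d_i\le4^{d_i}$ answers, and at least one of them is correct. So the provers win with probability at least $4^{-|U|}\ge\lambda^{|U|}$. Given $\mathbf e$, their winning probability is therefore at least
$$\sum_{Z:\ \pi_{\mathbf e}(Z)\supseteq B(\mathbf u)}\lambda^{|\pi_{\mathbf e}(Z)|}\|f_{\mathbf v,Z}\|^2. \tag{5}$$

The function $z\mapsto f_{\mathbf v,Z}(z^{\mathbf e})$ depends only on the blocks in $\pi_{\mathbf e}(Z)$. Averaging over any of these blocks averages over a coordinate of $Z$, and so gives zero. The function thus lies in $\mathcal E_{\pi_{\mathbf e}(Z)}$. Since $z^{\mathbf e}$ is uniform, these functions are orthogonal and have norms $\|f_{\mathbf v,Z}\|$. Hence (5) equals $\mathrm{Inf}_{B(\mathbf u)}(f^{\mathbf e})$.

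Each $\mathrm{Inf}_B$ is a positive semidefinite quadratic form, so it is convex. Averaging over $\mathbf e$ given $\mathbf u$, and then over $\mathbf u$, shows that the provers win with probability at least the left side of (4). Finally, fix the constraints $e_i$ with $i\notin T$, and the second prover's random choices, so that the winning probability does not decrease. What remains is a strategy for $\Gamma^{\otimes s}$. This proves (4). □

**Proof of Theorem 2** If the formula is satisfiable, Lemma 4 shows that $G$ has no loops and is $\ell$-colorable.

Suppose that it is unsatisfiable. By Lemma 8, Fact 2, and the choice of $\delta$,
$$Q\;\mathbb E_{\mathbf u}\tau(g_{\mathbf u})\le\big(2q\,(4\delta)^{1/(4m)}\big)^t\le Q^{-\kappa-1}.$$
For $0\le\nu\le1$, separating the cases $\nu\ge Q^{-\kappa-1}$ and $\nu<Q^{-\kappa-1}$ gives
$$\nu^{2-2/m}\le Q^{(2\kappa+2)/m}\,\nu^2+Q^{-\kappa-1}.$$
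Combining these two estimates with (3) and Lemmas 5 and 7, we obtain
$$
\begin{aligned}
\mathbb E[f(X)f(Y)]&\ge\big(1-Q^{-1+(2\kappa+7)/m}\big)\,\mathbb E_{\mathbf u}\nu_{\mathbf u}^2-2Q^{-\kappa-1}\\
&\ge\big(1-Q^{-1+\eta/2}\big)\big(\mathbb Ef(X)\big)^2-2Q^{-\kappa-1}.
\end{aligned}
$$
Recall that $Q>\ell/q$ and that $q$ is constant. For large $\ell_0$ we therefore have $Q^{-1+\eta/2}\le\ell^{-1+\eta}$ and $2Q^{-\kappa-1}\le\ell^{-\kappa}$. So $G$ is $(\ell^{-1+\eta},\ell^{-\kappa})$-spread, provided it has no loops.

If $G$ has a loop, the formula is unsatisfiable by Lemma 4. In that case the reduction outputs the complete graph on $\ell^\kappa$ vertices instead. There a set of density $\mu$ contains a random edge with probability $\mu^2-\mu(1-\mu)/(\ell^\kappa-1)\ge\mu^2-\ell^{-\kappa}$, so this graph is spread as well. □
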